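\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\rm \underline{#1}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\slp}{sl}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Cobham Theorem for Nested Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
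\maketitle

\begin{abstract}
Let $f$ satisfy a nested recurrence built from addition, subtraction,
integer division by constants, and calls to $f$. Suppose that $f(n)/n$
converges, that the first differences of $f$ are not eventually periodic,
and that $f$ is synchronized in a numeration system based on a Pisot number
$\beta$. We prove that some product of the ratios by which the recursive
calls shrink $n$ is a power of $1/\beta$, unless $\beta$ is an integer or a
quadratic unit, in which case a weaker integrality condition holds. As an
application we determine which members of a three-parameter family,
containing recurrences of Hofstadter, Gutkovskiy, and Cloitre, are
synchronized in some Pisot base.\\

\noindent Key words: nested recurrence, Cobham's theorem, Gutkovskiy's
sequence, Hofstadter's sequence, Pisot number, numeration system,
synchronized sequence, automaton.
\end{abstract}

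\section{Introduction}

An automaton guessed from data can be verified by machine, but only after
somebody has chosen the numeration system in which the data are written.
In this paper we show that a nested recurrence severely restricts this
choice. Often it leaves just one base, up to rational powers, or none.

Consider the following two recurrences from the OEIS \cite{OEIS}, both with
$f(0)=0$:
\[
f(n)=n-f(\fl{f(n-1)/2})
\qquad\text{and}\qquad
f(n)=n-\fl{f(f(n-1))/2}.
\]
The first defines Gutkovskiy's sequence \seqnum{A286389}. In 2023 Shallit
\cite{Shallit:2023} guessed an automaton for it and verified the guess with
the theorem-prover {\tt Walnut} \cite{Shallit:2022}. His numeration system
has base $1+\sqrt3$, and it came from a morphism that Irvine had matched
empirically with the sequence. The second recurrence defines
\seqnum{A138466}. Cloitre proved that its solution is
$\fl{(n+1)(\sqrt3-1)}$; see \cite[Remark~7]{Dekking}. So it also has an
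automaton \cite{SSZ}, but now the base is $2+\sqrt3$.

Both sequences are asymptotic to $(\sqrt3-1)n$. They differ in the place
where the recurrence looks up an earlier value. If the argument of a call
to $f$ is asymptotic to $\mu n$ with $0<\mu<1$, we call $\mu$ a
\emph{scale} of the recurrence. Table~\ref{tab1} lists the scales of these
two recurrences, of Hofstadter's $G$ \cite[p.~137]{Hofstadter}, and of a
recurrence recently solved by Cloitre, Ma, and Zhang \cite{CMZ}. There
$\varphi$ is the golden ratio and $\rho$ is the real root of $x^3=x+1$.

\begin{table}[H]
\begin{center}
\begin{tabular}{l|c|c|c}
$f(n)$ & $\lim f(n)/n$ & scales & base\\
\hline
$n-f(f(n-1))$ & $1/\varphi$ & $1/\varphi$ & $\varphi$\\
$n-f(\fl{f(n-1)/2})$ & $\sqrt3-1$ & $1/(1+\sqrt3)$ & $1+\sqrt3$\\
$n-\fl{f(f(n-1))/2}$ & $\sqrt3-1$ & $\sqrt3-1$ & $2+\sqrt3$\\
$n-f(n-f(n-f(n-1)))$ & $\rho^{-2}$ & $\rho^{-3},\ \rho^{-1}$ & $\rho$
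\end{tabular}
\end{center}
\caption{Four nested recurrences and the bases of their automata.}
\label{tab1}
\end{table}

In three rows the scales are powers of the base. In the remaining row the
base is a quadratic unit and the scale is an algebraic integer. Our main
result says that this pattern is general. Precise definitions are given in
Sections~\ref{sec:scales} and~\ref{sec:pisot}.

\begin{theorem}\label{main}
Let $\beta$ be a Pisot number, and let $f:\N\to\Z$ be a
$\beta$-synchronized solution of a nested recurrence. Suppose that $f(n)/n$
converges and that $f(n+1)-f(n)$ is not eventually periodic. Then there are
a nonempty product $\mu$ of scales, with repetitions allowed, and an
integer $m\geq0$ such that one of the following holds:
\begin{itemize}
\item[(a)] $\beta^m\mu=1$;
\item[(b)] $\beta$ is an integer or a quadratic unit, and $\beta^m\mu$ is
an algebraic integer.
\end{itemize}
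\end{theorem}

The depth of nesting, the number of scales, and the initial conditions are
arbitrary, and $f$ need not be monotone. One consequence is that
$\lim f(n)/n$ generates the field $\Q(\beta)$. In Section~\ref{sec:proof}
we show that both kinds of exception in (b) occur, and that products of
different scales can be needed. In Section~\ref{sec:converse} we prove a
converse for a class of recurrences with slowly growing solutions. In
Section~\ref{sec:family} we combine the two results to decide, for all
depths $d\geq2$ and all divisors $a,k\geq1$, whether
\begin{equation}\label{family}
g(0)=0,\qquad g(n)=n-\fl{g(p^{d-1}(n-1))/a},
\qquad\text{where } p(n)=\fl{g(n)/k},
\end{equation}
is synchronized in some Pisot base. Here $p^{d-1}$ is an iterate.

Cobham's theorem \cite{Cobham} and its extension to substitutions
\cite{Durand} compare two automata for the same sequence. In
Theorem~\ref{main} one of the automata is replaced by a recurrence, which
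may have several multiplicatively independent scales and need not produce
an automaton at all. Most earlier work on nested recurrences goes in the
opposite direction, and constructs a numeration system, a morphism, or an
automaton for a given family \cite{MvR,AS,CR,Letouzey}. The closest
negative results that we know concern particular recurrences: the unbounded
discrepancy of Hofstadter's functions of depth at least $5$
\cite{Dilcher,Letouzey}, and two non-automatic binary sequences in
\cite{Meta}. Theorem~\ref{main} also rules out automata in cases where
$f(n)$ stays within a bounded distance of a line of irrational slope.

The idea of the proof is to compare $f$ with its translates by almost
periods, and to record, on a macroscopic scale, the points where agreement
breaks down. The automaton makes this set of points self-similar with ratio
$\beta$. The recurrence forces it to be covered by its own images under the
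reciprocals of the scales.

\section{From a recurrence to its scales}\label{sec:scales}

A \emph{term} is an expression built from the variable $n$ and integer
constants by the operations $T_1\pm T_2$, $\fl{T/q}$ for an integer
$q\geq1$, and $f(T)$. A subterm $f(T')$ is a \emph{call}, and $T'$ is its
\emph{argument}. We say that $f:\N\to\Z$ is a solution of the \emph{nested
recurrence} $f(n)=T(n)$ if, for all large $n$, the argument of every call
in $T$ has its value in $[0,n)$ and the equation holds.

Case distinctions are included in this definition. Indeed, if a term $T$ is
bounded, then $\fl{(T-j)/q}+1$ is the indicator of $T\geq j$ when $q$ is
large. It follows that every integer-valued function of finitely many
bounded terms, such as $n\bmod 4$, is given by a term.

Suppose that $f(n)/n\to\alpha$. The \emph{slope} of a term is defined by
$\slp(n)=1$, by $\slp(j)=0$ for a constant $j$, and by
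\[
\slp(T_1\pm T_2)=\slp(T_1)\pm\slp(T_2),\quad
\slp(\fl{T/q})=\slp(T)/q,\quad
\slp(f(T))=\alpha\slp(T).
\]
Then $T'(n)/n\to\slp(T')$ for every subterm $T'$ of the recurrence. In
particular $\slp(T)=\alpha$, and the slopes of the arguments lie in
$[0,1]$. The \emph{scales} are those slopes of arguments that lie strictly
between $0$ and $1$. They belong to $\Q(\alpha)$.

\section{Synchronized sequences in a Pisot base}\label{sec:pisot}

A \emph{Pisot number} is a real algebraic integer $\beta>1$ whose other
conjugates have modulus less than $1$. This includes the integers
$\beta\geq2$. Put
\[
L=\Q(\beta),\qquad \OO=\Z[\beta],\qquad R=\Z[\beta,1/\beta].
\]
For $\xi\in L$, let $\|\xi\|$ be the largest modulus of the image of $\xi$
under an embedding of $L$ other than the identity, with $\|\xi\|=0$ if
$L=\Q$. Call $X\subseteq L$ \emph{thin} if $\|\cdot\|$ is bounded on $X$
and $qX\subseteq\OO$ for some integer $q\geq1$. A thin set has finitely
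many points in each bounded interval. Its differences form a thin set too,
so the distances between its points are bounded below.

Choose an integer sequence $U_k\to+\infty$ with $U_0=1$ that satisfies the
linear recurrence given by the minimal polynomial of $\beta$. (If
$\beta\notin\Z$, it suffices to take the last initial value large.) Let
$\tau:L\to\Q$ be the linear map with $\tau(\beta^k)=U_k$. Then
$\tau(\xi)=\Tr(c\xi)$ for some positive $c\in L$, and so
\begin{equation}\label{tau}
\tau(\xi)=c\xi+O(\|\xi\|).
\end{equation}
For a word $h=h_t\cdots h_0$ over a finite digit set $D\subset\Z$ we write
\[
\val h=\sum_i h_i\beta^i,\qquad [h]=\sum_i h_iU_i=\tau(\val h).
\]
The numbers $\val h$ with $h\in D^*$ form a thin set. We need three
standard facts; compare \cite{FS,BH}.
\begin{itemize}
\item[(N1)] For each $B$ there is a finite $D$ such that every integer $n$
with $|n|\leq B\beta^k$, where $k\geq1$, equals $[h]$ for some $h\in D^k$.
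If $n\geq0$ the digits can be taken nonnegative.
\item[(N2)] Every thin subset of $\OO$ lies in $\{\val h:h\in D^*\}$ for
some finite $D$.
\item[(N3)] For each finite $D$, a finite automaton computes the sign of
$[h]$.
\end{itemize}
For (N1), apply the greedy algorithm with the large weights, and put the
bounded remainder in the last digit. For (N2), apply it with the powers of
$\beta$; the remainders form a bounded thin subset of $\OO$, which is
finite. For (N3), store $\val h$ until $|\val h|$ is so large that no
further digits can change the sign.

A relation on $\Z$ is \emph{$\beta$-synchronized} if, for some finite $D$,
it is the set of values $([h],[h'],\ldots)$ of a regular language over
$D\times\cdots\times D$. A function is $\beta$-synchronized if its graph
is. By (N3), the language of \emph{all} representations of such a relation
over any finite digit set is regular, and these relations are closed under
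first-order definitions using $+$ and $<$. Moreover, for $\theta\in L$ and
$v\in\Q$ the condition
\begin{equation}\label{convert}
[h']=\tau(\theta\val h)+v
\end{equation}
is regular, because $\tau(\theta\val h)$ is a rational linear combination
of $[h],[h0],[h00],\ldots$.

The definition therefore does not depend on $U$, and it covers the systems
used in practice. For suppose that the weights of a numeration system are
obtained by interleaving finitely many integer sequences, each of which
eventually satisfies the recurrence of $\beta$. Each of these sequences is
eventually of the form $\tau(\theta\beta^k)$, so by \eqref{convert} a
function synchronized in that system is $\beta$-synchronized. This applies
to integer bases, to the Fibonacci system, to the systems in
\cite{Shallit:2023,CMZ}, and to the Ostrowski systems of quadratic
irrationals, for which $\beta$ is a unit.

The next lemma is a variant of the usual pumping argument for the growth of
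synchronized sequences.

\begin{lemma}\label{bounded}
If $f$ is $\beta$-synchronized and $f(n)/n\to\alpha$, then $\alpha\in L$
and $f(n)=\alpha n+O(1)$.
\end{lemma}

\begin{proof}
Take an automaton for $f$ with $N$ states. For a word $w=(h,h')$ put
$\theta(w)=\val{h'}-\alpha\val h$. Then
$\theta(ww')=\beta^{|w'|}(\theta(w)+O(1))$. If $ww'$ is accepted and
represents $(n,f(n))$, then $f(n)-\alpha n=c\,\theta(ww')+O(1)$. For fixed
$w$ we have $n=O(\beta^{|w'|})$, and hence
$f(n)-\alpha n=o(\beta^{|w'|})$. So $\theta$ is uniformly bounded on the
words $w$ that have arbitrarily long accepted extensions. Every accepted
word of length at least $N$ can be pumped within its last $N$ letters, so
it consists of such a word $w$ followed by $N$ letters. Thus
$f(n)-\alpha n$ is bounded.

Now pump in this way an accepted word with $n$ large, obtaining accepted
words $w_1w_2^iw_3$. After division by $\beta^{i|w_2|}$, the values
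$\val\cdot$ of the two tracks converge to elements of $L$. The first limit
is positive, because $n$ is large. The quotient of the limits is $\alpha$.
\end{proof}

Suppose from now on that $\alpha\in L$ and $f(n)=\alpha n+O(1)$. Then
$T'(n)=\slp(T')n+O(1)$ for every subterm $T'$ of a recurrence for $f$. We
say that $\eta\in L$ is \emph{valid} at $n\in\N$ if $n+\tau(\eta)\in\N$ and
\[
f(n+\tau(\eta))=f(n)+\tau(\alpha\eta).
\]
The following two lemmas describe what the automaton and the recurrence,
respectively, say about validity.

\begin{lemma}\label{finite}
Let $f$ be $\beta$-synchronized, let $X$ be thin, and let $B>0$. Then $X$
can be split into finitely many classes with the following property. If
$\xi,\xi'$ are in the same class, then $\xi'-\xi\in\OO$, and for all
$k\geq1$ the number $\beta^k(\xi'-\xi)$ is valid at every $n\in\N$ with
$|n-c\beta^k\xi|\leq B\beta^k$.
\end{lemma}

\begin{proof}
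By splitting $X$ into classes modulo $\OO$, translating each class, and
increasing $B$, we may assume that $X\subseteq\OO$. By (N1) and (N2) there
is a finite $D$ such that each $\xi\in X$ equals $\val{h_\xi}$ for a word
$h_\xi\in D^*$, and each $n$ in the statement equals $[h_\xi v]$ for some
$v\in D^k$. The function
\[
h\longmapsto f([h])-\tau(\alpha\val h)\qquad(h\in D^*),
\]
with a special value when $[h]<0$, has finite range by \eqref{tau}. By
\eqref{convert} it is computed by a deterministic automaton that reads $h$
from the left. Classify $\xi$ by the state reached on $h_\xi$. If $\xi$ and
$\xi'$ are in the same class, then $h_\xi v$ and $h_{\xi'}v$ give the same
output, which is the assertion.
\end{proof}

\begin{lemma}\label{transport}
Let $T$ be a term whose value at $n$ is defined, and let $\eta\in\OO$.
Suppose that $\slp(T')\eta\in\OO$ for every subterm $T'$, and that
$\slp(T')\eta$ is valid at $T'(n)$ for every call $f(T')$ in $T$. Then
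\[
T(n+\tau(\eta))=T(n)+\tau(\slp(T)\eta).
\]
\end{lemma}

\begin{proof}
We use induction on $T$. The variable, constants, sums, and differences are
immediate. If $T=\fl{T'/q}$, then $\tau(\slp(T')\eta)$ is $q$ times the
integer $\tau(\slp(T)\eta)$. If $T=f(T')$, apply the induction hypothesis
and the definition of validity.
\end{proof}

\section{Singular pairs}\label{sec:singular}

In Sections~\ref{sec:singular}--\ref{sec:countable} we assume the
hypotheses of Theorem~\ref{main}, and the recurrence is $f(n)=T(n)$. For
positive real numbers $x,y$ we write $x\sim y$ if $y-x\in R$ and $x$ has a
neighborhood $I$ such that
\[
\beta^k(y-x)\text{ is valid at all integers of }c\beta^kI,
\text{ for all large }k.
\]
Since $\tau(\beta^k(y-x))=c\beta^k(y-x)+o(1)$, this is an equivalence
relation.

Call an equivalence relation $\approx$ on $(0,\infty)$ \emph{admissible} if
it has the following properties.
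\begin{itemize}
\item[(A1)] If $x\approx y$, then $x+s\approx y+s$ for all small $|s|$.
\item[(A2)] We have $x\approx y$ if and only if $\beta x\approx\beta y$.
\item[(A3)] For every $B>0$, every thin set can be split into finitely many
classes so that $\xi+s\approx\xi'+s$ whenever $\xi,\xi'$ are in the same
class, $|s|\leq B$, and both sides are positive.
\end{itemize}
The relation $\sim$ is admissible, by Lemma~\ref{finite}. So are congruence
modulo $mR$ for an integer $m\geq1$, the relation $\mu x\sim\mu y$ for
positive $\mu\in L$, and finite intersections of admissible relations.

A pair $(x,y)$ is \emph{singular for $\approx$} if $x\not\approx y$,
although $x+s\approx y+s$ holds for values of $s$ arbitrarily close to $0$.
When no relation is named, we mean $\sim$. Let $\Sigma$ be the set of
numbers that belong to a singular pair. Note that $\beta\Sigma=\Sigma$.

We will use the following gluing principle, as in Krebs's proof of Cobham's
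theorem \cite{Krebs}. If a sequence has period $P$ on one interval and
period $P'$ on another, and the intervals share at least $P+P'$ integers,
then it has period $P$ on their union.

\begin{lemma}\label{nonempty}
The set $\Sigma$ is nonempty.
\end{lemma}

\begin{proof}
Applying (A3) to the powers of $\beta$, we find $\eta>0$ such that
$\{x>0:x\sim x+\eta\}$ is nonempty. This set is open. If $\Sigma$ were
empty, it would also be closed in $(0,\infty)$, and so equal to
$(0,\infty)$. Fix $M>\beta+(1+\beta)\eta$. By compactness, for all large
$k$ the first differences of $f$ would have period $\tau(\beta^k\eta)$ on
$c\beta^k[1,M]$. By the gluing principle they would be eventually periodic.
\end{proof}

To locate singular pairs we count equivalence classes. Choose integers
$p,m\geq1$ and $b\geq\beta^p$, and put
\[
D=\{0,m,2m,\ldots,bm\},\qquad J=[0,bm/(\beta^p-1)].
\]
For $a\in D$ define $\xi\cdot a=\beta^p\xi+a$ and
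$\psi_a(s)=(s+a)/\beta^p$. The intervals $\psi_a(J)$ have union $J$, and
their interiors cover the interior of $J$. For a word $u=a_1\cdots a_t$,
let $\xi\cdot u$ be the result of applying the digits from left to right,
and let $\psi_u=\psi_{a_1}\circ\cdots\circ\psi_{a_t}$. Then
\begin{equation}\label{zoom}
\xi\cdot u+s=\beta^{p|u|}(\xi+\psi_u(s)).
\end{equation}
A \emph{frame} consists of these data together with a nonempty thin set
$X\subset(0,\infty)$ such that $X\cdot a\subseteq X$ for all $a\in D$.

Given a frame and an admissible relation $\approx$, define relations
$\approx_s$ on $X$, for $s\in J$, by letting $\xi\approx_s\xi'$ mean
$\xi+s\approx\xi'+s$. Let $r(s)$ be the number of classes of $\approx_s$,
which is finite by (A3), and put
\[
S(\approx)=\{t\in J: r(t)>\min\nolimits_J r\}.
\]

\begin{lemma}\label{rank}
For every frame and every admissible relation $\approx$, the following
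hold.
\begin{itemize}
\item[(i)] The set $S(\approx)$ is compact and nowhere dense, and
$\approx_s$ is locally constant on $J\setminus S(\approx)$.
\item[(ii)] If $t\in S(\approx)$, then $(\xi+t,\xi'+t)$ is singular for
$\approx$ for some $\xi,\xi'\in X$. The converse holds if $t$ is an
interior point of $J$.
\item[(iii)] If $t\in J\setminus S(\approx)$, then $X\cdot u$ meets every
class of $\approx_t$, for every word $u$.
\item[(iv)] If $\approx'$ is admissible and finer than $\approx$, then
$S(\approx)\subseteq S(\approx')$.
\end{itemize}
\end{lemma}

\begin{proof}
By (A3), the relations $\approx_s$ are determined by their restrictions to
one finite subset of $X$. So by (A1), for $s$ near $t$ the relation
$\approx_s$ is equal to $\approx_t$ or coarser. If $r(t)$ is minimal, it
must be equal. Hence $J\setminus S(\approx)$ is open in $J$, and
$\approx_s$ is locally constant there.

By \eqref{zoom} and (A2),
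\begin{equation}\label{count}
r(\psi_u(s))\text{ is the number of classes of $\approx_s$ that meet }
X\cdot u.
\end{equation}
In particular $r(\psi_u(s))\leq r(s)$. For each $s$, the points $\psi_u(s)$
are dense in $J$. So $r$ attains its minimum on a dense set. This proves
(i). It also shows that $\approx_s$ is not locally constant at any point of
$S(\approx)$, which gives (ii). Part (iii) follows from \eqref{count}.

For (iv), let $t\in J\setminus S(\approx')$. Every set $X\cdot u$ meets
every class of $\approx'_t$, and therefore every class of $\approx_t$. Thus
$r(\psi_u(t))=r(t)$ for all $u$. Choosing $u$ with $\psi_u(t)$ outside
$S(\approx)$, we see that $r(t)$ is minimal.
\end{proof}

\begin{remark}
This argument is modeled on the use of words of minimal rank in a finite
automaton. The number $\min r$ plays a role similar to that of the
coincidence rank of Barge and Kwapisz \cite{BK}.
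\end{remark}

The next lemma is the central step. It says that each singular pair is
caused by a singular pair at one of the scales.

\begin{lemma}\label{descent}
Let $(x,y)$ be a singular pair and $m\geq1$ an integer. Then there are a
scale $\mu$ and numbers $x',y'$ such that $(\mu x',\mu y')$ is singular
and, modulo $mR$, either $x'\equiv y'\equiv x$ or $x'\equiv y'\equiv y$.
\end{lemma}

\begin{proof}
Replacing $m$ by a multiple, we may assume that $m\slp(T')\in\OO$ for all
subterms $T'$ of $T$. Let $z\approx z'$ mean that $z'-z\in mR$ and that
$\mu z\sim\mu z'$ for every scale $\mu$. Let $\approx'$ be the intersection
of $\approx$ and $\sim$. Both relations are admissible. We claim that for
$s_0\geq0$,
\begin{equation}\label{propagate}
\text{if $z\sim z'$, and $z+s\approx z'+s$ for $0\leq s\leq s_0$, then
$z+s_0\sim z'+s_0$.}
\end{equation}

To see this, put $\eta=\beta^k(z'-z)$. By compactness there is an
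$\epsilon>0$ such that, for all large $k$, the number $\eta$ lies in $m\OO$
and is valid on $c\beta^k(z-\epsilon,z+\epsilon)$, while $\mu\eta$ is valid
on $c\beta^k\mu\,(z-2\epsilon,z+s_0+2\epsilon)$ for every scale $\mu$. We
show by induction that $\eta$ is valid at each integer $n$ from $c\beta^kz$
up to $c\beta^k(z+s_0+\epsilon)$. By Lemma~\ref{transport} and the
recurrence, it suffices to check that $\slp(T')\eta$ is valid at $T'(n)$
for each call $f(T')$. If $\slp(T')=0$, this is trivial. If $\slp(T')$ is a
scale $\mu$, it holds because $T'(n)=\mu n+O(1)$. If $\slp(T')=1$, then
$n-O(1)\leq T'(n)<n$, and validity there is already known. This proves
\eqref{propagate}.

Now we build a frame with this $m$. Since $\beta$ is a unit of the finite
ring $R/mR$, we can choose $p$ with $\beta^p\equiv1\pmod{mR}$. Since $R$ is
dense in the reals, we can write $x=\xi_0+t$ and $y=\xi_1+t$, with positive
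$\xi_0,\xi_1\in R$ and with $t$ in the interior of $J$. Let $X$ consist of
all numbers $\xi_0\cdot u$ and $\xi_1\cdot u$. This set is thin, and each
of its elements is congruent to $\xi_0$ or $\xi_1$ modulo $mR$.

By Lemma~\ref{rank} we have $t\in S(\sim)\subseteq S(\approx')$. Suppose
that $t\notin S(\approx)$. Then $\approx_s$ is constant on an open interval
$I$ containing $t$. By \eqref{propagate}, the number of classes of
$\approx'_s$ is nonincreasing on $I$. This number is minimal at some point
of $I$ to the left of $t$, since $S(\approx')$ is nowhere dense. So it is
minimal at $t$, a contradiction.

Hence $t\in S(\approx)$, and some pair $(x',y')=(\xi+t,\xi'+t)$ with
$\xi,\xi'\in X$ is singular for $\approx$. Then $y'-x'\in mR$, so
$\mu x'\not\sim\mu y'$ for some scale $\mu$. The pair $(\mu x',\mu y')$ is
singular.
\end{proof}

\section{An automaton for the singular points}\label{sec:automaton}

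We now fix one frame, with $p=m=1$ and $b\geq4\beta$, so that
$J\supseteq[0,4]$, and with
\[
X=\{\xi\in\OO:\ \xi>0,\ \|\xi\|\leq 1+b/(1-\|\beta\|)\}.
\]
Let $S=S(\sim)$. The greedy algorithm writes every real number $x$ with
$1\leq x\leq\beta^\ell$ as
\begin{equation}\label{greedy}
x=\val w+t,\qquad w\in\{0,\ldots,b-1\}^\ell,\quad 1\leq t<2.
\end{equation}
If $x\geq2$, then $\val w\in X$.

This frame sees all singular pairs, in the sense that
\begin{equation}\label{sigmaS}
S\subseteq\Sigma+R,\qquad
\Sigma\subseteq\bigcup_{i\geq0}\beta^{-i}S+R.
\end{equation}
The first inclusion follows from Lemma~\ref{rank}(ii). For the second,
multiply a singular pair $(x,y)$ by a power of $\beta$ so that $x,y>2$ and
$y-x\in\OO$ and $\|y-x\|\leq1$. With $t$ as in \eqref{greedy}, both $x-t$
and $y-t$ lie in $X$. So $t\in S$.

For $u\in D^*$ put $S_u=\{s\in J:\psi_u(s)\in S\}$. Take a finite partition
of $X$ as in (A3), with $J\subseteq[-B,B]$. By \eqref{count}, the set $S_u$
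depends only on which parts meet $X\cdot u$. So there are only finitely
many sets $S_u$. We take the nonempty ones as the states of an automaton,
with initial state $S$, and with a transition labeled $a$ from $S_u$ to
$S_{ua}$ whenever the latter is nonempty. The \emph{value} of an infinite
path with labels $a_1a_2\cdots$ is $\sum a_i\beta^{-i}$. Since each state
$F$ is a closed set, the values of the infinite paths from $F$ are exactly
the points of $F$.

Let $K_F$ be the set of values of those infinite paths from $F$ that stay
in the strongly connected component of $F$. It is compact, and it has the
following properties.
\begin{itemize}
\item[(K1)] The set $S$ is the union of the countably many sets
$\psi_u(K_F)$ with $F=S_u$.
\item[(K2)] Every nonempty relatively open subset of $K_F$ contains
$\psi_v(K_F)$ for arbitrarily long words $v$.
\end{itemize}
Property (K1) holds because every infinite path ends up in one component.
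For (K2), follow a path whose value lies in the open set for a long time,
and then return to $F$.

\begin{proposition}\label{uncountable}
If some $K_F$ has more than one point, then Theorem~\ref{main}(a) holds.
\end{proposition}

\begin{proof}
The two members of a singular pair are congruent modulo $R$. So
Lemma~\ref{descent} gives $\Sigma\subseteq\bigcup_\mu\mu^{-1}\Sigma+R$,
where $\mu$ runs over the scales. By \eqref{sigmaS} and (K1), the set $K_F$
is therefore covered by countably many compact sets
$\mu^{-1}\beta^iK_{F'}+\eta$, with $i\in\Z$ and $\eta\in L$. By Baire's
theorem, one of them contains a nonempty relatively open subset of $K_F$.
By (K2), some affine map with coefficients in $L$, whose ratio is a scale
times a power of $\beta$, sends $K_F$ into some $K_{F'}$.

Then $K_{F'}$ also has more than one point, and we can repeat the argument
until a state recurs. We obtain an affine map $\phi$ over $L$ that sends
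some $K_F$ with more than one point into itself. Its ratio is
$\nu=\mu\beta^i$, where $\mu$ is now a nonempty product of scales.
Composing with a map $\psi_v$ from (K2), we may assume that $\nu<1$.
Conjugating by a map $\psi_u$ from (K1), we may assume that the invariant
set lies in $S$. The fixed point $t$ of $\phi$ then lies in $S\cap L$, and
there is an $s_0\neq0$ with
\begin{equation}\label{orbit}
t+\nu^js_0\in S\qquad\text{for all }j\geq0.
\end{equation}

Choose representatives $\xi_1,\ldots,\xi_r$ for the finite partition of
$X$, and put $x_i=\xi_i+t$. Let $Y$ be the set of $s>-\min_i x_i$ for which
some pair $(x_i+s,x_{i'}+s)$ is singular. It is a finite union of
boundaries of open sets, so it is nowhere dense. It contains $S-t$.

Since $x_i\in L$, the numbers $\beta^kx_i$ form a thin set. By (A3) there
are $k<k'$ such that $\beta^kx_i+s\sim\beta^{k'}x_i+s$ for all $i$ and all
small $|s|$. Put $q=k'-k$. By (A2) there is an $\epsilon>0$ such that
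\[
s\in Y\iff\beta^{-q}s\in Y\qquad(|s|<\epsilon).
\]
By \eqref{orbit}, the set $Y$ therefore contains every number
$\nu^j\beta^{q\ell}s_0$ in $(-\epsilon,\epsilon)$ with $j$ large and
$\ell\in\Z$. If $\log\nu/\log\beta$ were irrational, these numbers would be
dense in an interval. So it is rational. As $\mu<1$, some positive power of
$\mu$ is a negative power of $\beta$.
\end{proof}

\begin{remark}
Self-embeddings of a self-similar set are known to force logarithmic
commensurability in other settings; see Feng and Wang \cite{FW}, and
compare the Cobham theorem of Charlier, Leroy, and Rigo \cite{CLR}. The
last step above is short because the fixed point lies in $L$.
\end{remark}

\section{The countable case}\label{sec:countable}

Throughout this section we assume that every $K_F$ has at most one point.
Then $S$ is countable. The point of a nonempty $K_F$ is fixed by some
contraction $\psi_v$, so it lies in $L$. By (K1) and \eqref{sigmaS}, there
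is an integer $q\geq1$ with
\begin{equation}\label{denominator}
q\Sigma\subseteq R.
\end{equation}

\begin{proposition}\label{integral}
There are a nonempty product $\mu$ of scales and an integer $m\geq0$ such
that $\beta^m\mu$ is an algebraic integer.
\end{proposition}

\begin{proof}
Consider the finitely many prime ideals of $L$ that do not divide $\beta$
and at which some scale has nonzero valuation. For nonzero $x\in L$, let
$v(x)$ be the vector of valuations of $x$ at these primes. It is
nonnegative on $R$, so by \eqref{denominator} it is bounded below on
$\Sigma$.

Start from a singular pair $(x,y)$, which exists by Lemma~\ref{nonempty}.
Apply Lemma~\ref{descent} with $m$ so highly divisible that $v(m)$ exceeds
$v(x)$ and $v(y)$ in every coordinate. Then $v(x')=v(y')$, and this vector
is $v(x)$ or $v(y)$. By repeating this step we get singular pairs
$(x_i,y_i)$ and scales $\mu_i$, for $i\geq1$, such that
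\[
v(x_i)=v(y_i),\qquad v(x_{i+1})=v(x_i)+v(\mu_i).
\]
By Dickson's lemma there are $i<j$ with $v(x_i)\leq v(x_j)$ in every
coordinate. The product $\mu=\mu_i\cdots\mu_{j-1}$ is then integral at
every prime not dividing $\beta$.
\end{proof}

\begin{proposition}\label{exceptional}
The number $\beta$ is an integer or a quadratic unit.
\end{proposition}

\begin{proof}
Suppose not. Let $\lambda<1$ be the least modulus of a conjugate of
$\beta$. In degree $2$ we have $\beta\lambda=|\Nm\beta|\geq2$, and in
higher degree we have $\beta\lambda>|\Nm\beta|\geq1$. In either case
\begin{equation}\label{gap}
\beta\lambda>1.
\end{equation}
We derive a contradiction in five steps.

\medskip\noindent\emph{Step 1: good words.}
Call $u\in D^*$ \emph{good} if $\psi_u(J)$ is disjoint from $S$. The other
words label paths of our automaton. Such a path consists of at most $N$
segments inside components, joined by single transitions, where $N$ is the
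number of states. If a nonempty word $v$ labels a path from $F$ to $F'$
inside a component, then $\psi_v$ sends the point of $K_{F'}$ to the point
of $K_F$. So $\psi_v$ is determined by $F$, $F'$, and $|v|$. Consequently,
for $j\geq1$,
\begin{equation}\label{few}
\text{the words of length $j$ that are not good have $O(j^N)$ values }
\val u.
\end{equation}

For $\xi\in X$, large $k$, and $n\in\N$, put
\[
f_{\xi,k}(n)=f(\tau(\beta^k\xi)+n)-\tau(\alpha\beta^k\xi).
\]
Then $f_{\xi,k}(n)=\alpha n+O(1)$ uniformly, and for every word $w$,
\begin{equation}\label{shift}
f_{\xi,k+|w|}\bigl(\tau(\beta^k\val w)+n\bigr)
=f_{\xi\cdot w,k}(n)+\tau(\alpha\beta^k\val w).
\end{equation}
Lemma~\ref{finite} splits $X$ into finitely many classes, say $r$, such
that the restriction of $f_{\xi,k}$ to $c\beta^kJ$ depends only on $k$ and
the class of $\xi$. By compactness, there is therefore a single $k_0$ with
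the following property: if $\xi\sim_s\xi'$ for all $s\in J$, then
$f_{\xi,k}=f_{\xi',k}$ on $c\beta^kJ$ for all $k\geq k_0$.

Let $W_k(u)$ be the set of restrictions to $c\beta^kJ$ of the functions
$f_{\xi\cdot u,k}$ with $\xi\in X$. We claim that
\begin{equation}\label{forget}
W_k(hu)=W_k(u)\qquad(u\text{ good},\ h\in D^*,\ k\geq k_0).
\end{equation}
The left side is contained in the right side, since
$X\cdot h\subseteq X$. Conversely, $\sim_s$ is constant on the interval
$\psi_u(J)$. So by Lemma~\ref{rank}(iii), for each $\xi\in X$ there is a
$\xi'\in X$ with $\xi'\cdot h\sim_s\xi$ for all $s\in\psi_u(J)$. By
\eqref{zoom} we get $\xi'\cdot hu\sim_s\xi\cdot u$ for all $s\in J$, and
\eqref{forget} follows.

\medskip\noindent\emph{Step 2: almost periods.}
Fix a large $k$ and put $H=\fl{c\beta^k}$. Consider the sets of windows
\[
V_\ell(n)=\{(f_{\xi,\ell}(n),\ldots,f_{\xi,\ell}(n+H)):\xi\in X\}.
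\]
Adding a number to such a set means adding it to every entry. For
$\zeta\in\OO$ define
\[
\delta(\zeta)=\limsup_{\ell\to\infty}\ \beta^{-\ell}\,
\#\{n:\ |\tau(\zeta)|\leq n\leq c\beta^\ell,\ \
V_\ell(n+\tau(\zeta))\neq V_\ell(n)+\tau(\alpha\zeta)\}.
\]
Then $\delta(\zeta\pm\zeta')\leq\delta(\zeta)+\delta(\zeta')$. We claim
that
\begin{equation}\label{cost}
\delta(\beta^j)=O(j^N\beta^{k-j})\qquad(j>k),
\end{equation}
with a constant independent of $j$ and $k$.

Let $\ell>j$ and $c\beta^k\leq n\leq c\beta^\ell$. Applying \eqref{greedy}
to $n/(c\beta^k)$, we write $n=\tau(\beta^k\val w)+n'$, where $w$ has
length $\ell-k$ and digits less than $b$, and where
$[n',n'+H]\subseteq c\beta^kJ$. Write $w=hu$ with $|u|=j-k$, and let $h^+$
be $h$ with its last digit increased by $1$. Then
$n+\tau(\beta^j)=\tau(\beta^k\val{h^+u})+n'$. If $u$ is good, then
$W_k(h^+u)=W_k(hu)$ by \eqref{forget}, and \eqref{shift} shows that $n$ is
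not counted in $\delta(\beta^j)$. Each remaining $n$ is determined by
$\val h$, $\val u$, and $n'$. These take $O(\beta^{\ell-j})$, $O(j^N)$, and
$O(\beta^k)$ values, respectively, by thinness and \eqref{few}. This proves
\eqref{cost}.

\medskip\noindent\emph{Step 3: a group of almost periods.}
Let $j=\lceil3k/2\rceil$ and $\zeta\in\beta^j\OO$. Every element of $\OO$
is congruent modulo $\beta\OO$ to an integer in $[0,|\Nm\beta|)$. So we can
define elements of $\OO$ by $\xi_j=\beta^{-j}\zeta$ and
$\xi_{i+1}=(\xi_i-a_i)/\beta$, with integers $a_i$ in this range. Then
\[
\zeta=a_j\beta^j+\cdots+a_{i-1}\beta^{i-1}+\beta^i\xi_i .
\]
For fixed $\zeta$, all conjugates of $\xi_i$ are $O(\lambda^{-i})$, and
hence so are its coordinates in the power basis of $\OO$. By \eqref{cost}
and \eqref{gap}, we get $\delta(\beta^i\xi_i)\to0$ as $i\to\infty$. Summing
\eqref{cost} over the remaining terms gives
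\begin{equation}\label{small}
\sup_{\zeta\in\beta^j\OO}\delta(\zeta)=O(k^N\beta^{-k/2}).
\end{equation}
For large $k$ this is less than $c$. So for every $\zeta\in\beta^j\OO$ the
equality $V_\ell(n+\tau(\zeta))=V_\ell(n)+\tau(\alpha\zeta)$ holds for some
$\ell$ and $n$. It follows that the additive function
$\tau(\alpha\zeta)-\alpha\tau(\zeta)$ is bounded on the group $\beta^j\OO$,
and so it vanishes there. Therefore $\alpha$ and all the scales are
rational. The sequence $e(n)=f(n)-\alpha n$ takes finitely many values.

Let $P_k$ be the positive generator of $\tau(\beta^j\OO)$, still with
$j=\lceil3k/2\rceil$. Then $P_k$ divides $P_{k+1}$, which divides
$(\Nm\beta)^2P_k$. If $\beta$ has degree $d$, then $P_k^d$ divides
\[
\det(U_{j+i+i'})_{0\leq i,i'<d}
=(\Nm\beta)^j\det(U_{i+i'})_{0\leq i,i'<d}\neq0 .
\]
Since $d\geq2$ and $|\Nm\beta|<\beta$, we get $P_k=O(\beta^{3k/4})$.

\medskip\noindent\emph{Step 4: local periodicity.}
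Call $x>0$ \emph{flat} if there are a neighborhood $I$ of $x$ and an
integer $m\geq1$ such that $e$ has period $mP_k$ on $c\beta^kI$ for all
large $k$. Let $Z$ be the set of points that are not flat. It is closed in
$(0,\infty)$, and $\beta Z=Z$. We show that $Z$ is countable.

Let $k$ be large. By \eqref{small} there are a large $\ell$ and an
$n\leq c\beta^\ell$ with
\[
V_\ell(n+iP_k)=V_\ell(n)+i\alpha P_k\qquad(0\leq i\leq r).
\]
The set $V_\ell(n)$ has at most $r$ elements. So for each $\xi\in X$, two
of the corresponding $r+1$ windows of the sequence
$f_{\xi,\ell}(z)-\alpha z$ coincide. Hence this sequence has period
$r!P_k$ on the interval $[n+rP_k,n+H]$.

Fix $i_0$ with $\beta^{-i_0}|J|\leq1/4$, where $|J|$ is the length of $J$.
Choose a word $h$ of length $\ell-k+i_0$ such that $c\beta^\ell\psi_h(J)$
contains $n+H/2$. This interval lies well inside $[n+rP_k,n+H]$, because
$P_k=o(\beta^k)$. Now fix a good word $u$ and put $k'=k-i_0-|u|$. By
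\eqref{shift}, for each function $\phi$ in $W_{k'}(hu)=W_{k'}(u)$, the
sequence $\phi(z)-\alpha z$ has period $r!P_k$. This period divides a fixed
multiple of $P_{k'}$. So $\xi\cdot u+s$ is flat for all $\xi\in X$ and all
interior points $s$ of $J$.

Every interior point $t$ of $J$ outside $S$ has the form $\psi_u(s)$ with
such $u$ and $s$. By \eqref{zoom}, the point $\xi+t$ is then flat. Since
$S$ is countable, \eqref{greedy} shows that $Z$ is countable.

On the other hand, $Z$ is not empty. Otherwise, by compactness, there would
be an $m$ such that $e$ has period $mP_k=o(\beta^k)$ on
$c\beta^k[1,2\beta]$ for all large $k$. By the gluing principle, $e$ would
be eventually periodic.

\medskip\noindent\emph{Step 5: the contradiction.}
We claim that $Z\subseteq\bigcup_\mu\mu^{-1}Z$, where $\mu$ runs over the
scales. Suppose that $\mu x$ is flat for every scale $\mu$. All slopes are
rational, so there are $m$ and $\epsilon>0$ with the following property.
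For large $k$ and $P=mP_k$, all numbers $\slp(T')P$ are integers, and $e$
has period $\mu P$ on $c\beta^k\mu\,(x-2\epsilon,x+2\epsilon)$ for every
scale $\mu$. Note that an integer $\eta\geq0$ is valid at $n$ exactly when
$e(n+\eta)=e(n)$.

Choose an integer $B\geq1$ such that every argument of slope $1$ is at
least $n-B$. Consider the blocks of $e$ of length $B$ that start at
$\lceil c\beta^k(x-\epsilon)\rceil+iP$, for $0\leq i\leq M$. If $M$ is a
large constant, two of them coincide, say those with indices $i<i'$. Then
$(i'-i)P$ is valid at $B$ consecutive integers. The induction used for
\eqref{propagate} shows that it remains valid up to
$c\beta^k(x+\epsilon)$. So $x$ is flat, with multiplier $M!\,m$. This
proves the claim.

The image of $Z$ in the circle $(0,\infty)/\beta^{\Z}$ is nonempty,
countable, and compact. So its last nonempty Cantor--Bendixson derivative
$Z^*$ is finite. Derivatives of every order commute with finite unions of
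closed sets, and hence $Z^*\subseteq\bigcup_\mu\mu^{-1}Z^*$. Starting from
a point of $Z^*$ and multiplying by suitable scales, we stay in $Z^*$ and
eventually enter a cycle. Thus a nonempty product of scales is a negative
power of $\beta$. But the scales are rational, and no positive power of an
irrational Pisot number is rational.
\end{proof}

\begin{remark}
Proposition~\ref{exceptional} is in the spirit of Bowen's theorem that
Markov partitions of the $3$-torus cannot have piecewise smooth boundaries
\cite{Bowen}.
\end{remark}

\section{Proof of the main theorem and more}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If some $K_F$ has more than one point, then (a) holds by
Proposition~\ref{uncountable}. Otherwise (b) holds by
Propositions~\ref{integral} and~\ref{exceptional}.
\end{proof}

\begin{corollary}\label{field}
Under the hypotheses of Theorem~\ref{main}, the limit
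$\alpha=\lim f(n)/n$ satisfies $\Q(\alpha)=\Q(\beta)$.
\end{corollary}

\begin{proof}
We have $\alpha\in\Q(\beta)$ by Lemma~\ref{bounded}, and
$\mu\in\Q(\alpha)$. In case (a) we have $m\geq1$, and
$\Q(\beta^m)=\Q(\beta)$ because $\beta$ is a Pisot number. In case (b)
there is nothing to prove if $\beta$ is an integer. If $\beta$ is a
quadratic unit, then $\mu$ is an algebraic integer in $(0,1)$, so it is
irrational.
\end{proof}

In particular, a bounded sequence that is synchronized in an irrational
Pisot base, and is not eventually periodic, satisfies no nested recurrence
at all. This applies to the Fibonacci word, and to the first differences of
Gutkovskiy's sequence.

The next two examples show that the form of Theorem~\ref{main} is forced.

\begin{example}
Both exceptions in (b) occur without (a). For quadratic units, see the
third row of Table~\ref{tab1}: the scale $\sqrt3-1$ is not a unit. For
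integer bases, let $f(n)$ be the parity of the exponent of $2$ in $n$, with
$f(0)=0$. This sequence is $2$-synchronized. It equals $0$ for odd $n$, it
equals $1$ for $n\equiv2\pmod4$, and it equals $f(\fl{3n/4})$ when $4$
divides $n$. The only scale of this recurrence is $3/4$.
\end{example}

\begin{example}
Products of different scales can be needed in (a). Let $g$ be Gutkovskiy's
sequence, and put $f(2n)=2g(n)$ and $f(2n+1)=4g(\fl{n/2})$. Then $f$ is
$(1+\sqrt3)$-synchronized, $f(n)/n\to\sqrt3-1$, and for large $n$
\[
f(n)=\begin{cases}
2f(2\fl{n/4}), & \text{if $n$ is odd;}\\
n-\fl{f(4\fl{f(n-2)/4}+1)/2}, & \text{if $n$ is even.}
\end{cases}
\]
The two branches differ by a bounded amount, so they can be merged into one
term. The scales are $1/2$ and $\sqrt3-1$. Neither is a rational power of
$1+\sqrt3$, but their product is $1/(1+\sqrt3)$.
\end{example}

Here is a typical application to a recurrence with independent scales.

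\begin{example}
Let $f(0)=0$ and $f(n)=n-\fl{f(f(f(\fl{n/2})))/3}$. By induction
$0\leq f(n)\leq n$. Let $\alpha\in(0,1)$ be the real root of the
irreducible polynomial $x^3+6x-6$, and put $e(n)=f(n)-\alpha n$. Then
\[
|e(n)|\leq\frac{1+\alpha+\alpha^2}{3}\max_{i<n}|e(i)|+O(1),
\]
so $e$ is bounded. Nevertheless $f$ is not synchronized in any Pisot base.
By Corollary~\ref{field} the base $\beta$ would be cubic. The scales are
$1/2$, $\alpha/2$, and $\alpha^2/2$, so we would have
$\beta^m=2^j/\alpha^i$ with $m\geq1$. The norm $8^j/6^i$ is an integer only
if $i=0$, and then $\beta^m$ would be rational.
\end{example}

\section{A converse for slow recurrences}\label{sec:converse}

Call $f$ \emph{slow} if $f(n+1)-f(n)\in\{0,1\}$ for all $n$. Suppose that
an unbounded slow sequence satisfies a nested recurrence
\begin{equation}\label{slow}
f(n)=n-\Theta(f(n-1)),
\end{equation}
where $\Theta$ is a term. Let $A(v)$ be the least $n$ with $f(n)=v$. Then
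$f(A(v)-1)=v-1$, so for large $v$ we have $A(v)=v+\Theta(v-1)$, and hence
\begin{equation}\label{inverse}
f(n)=v\iff v+\Theta(v-1)\leq n\leq v+\Theta(v).
\end{equation}
This eliminates the call $f(n-1)$, and lets us adapt the automaticity
criterion of Allouche and Shallit \cite{AS} to Pisot bases.

\begin{theorem}\label{converse}
Let $\beta$ be a Pisot number, and let $f$ be a slow solution of
\eqref{slow} with $f(n)=\alpha n+O(1)$ and $0<\alpha\in\Q(\beta)$. Suppose
that the argument of every call in \eqref{slow}, apart from the displayed
call $f(n-1)$, has slope $\beta^{-j}$ for some integer $j\geq1$. Then $f$
is $\beta$-synchronized.
\end{theorem}

\begin{proof}
Let $\ell\geq1$ bound the exponents $j$. Choose an integer $m\geq1$ such
that $m\alpha\in\OO$, and $m\alpha\slp(T')\in\OO$ for all subterms $T'$ of
$\Theta$. Note that $\slp(\Theta)=(1-\alpha)/\alpha$. Fix a finite set of
nonnegative digits that represents all of $\N$. Let $h^{(j)}$ denote the
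word $h$ without its last $j$ digits. For a large constant $B$ put
\[
E(h)=\bigl(f([h]+i)-\tau(\alpha\val h)\bigr)_{|i|\leq B}.
\]
This tuple takes finitely many values. We claim that, when $[h]$ is large,
it is determined by the last $\ell$ digits of $h$, by $\val{h^{(\ell)}}$
modulo $m\OO$, and by $E(h^{(1)}),\ldots,E(h^{(\ell)})$.

Suppose that $h$ and $h'$ share these data, and put
$\eta=\val{h'}-\val h\in m\beta^\ell\OO$. Then $\beta^{-j}\eta$ is valid at
all integers within $B$ of $[h^{(j)}]$, for $1\leq j\leq\ell$. Let
$|n-[h]|\leq B$ and $v=f(n)$. Each argument in $\Theta(v)$ or $\Theta(v-1)$
has the form $\beta^{-j}n+O(1)$. So it lies within $B/\beta+O(1)\leq B$ of
$[h^{(j)}]$. Lemma~\ref{transport}, applied to $\Theta$ and $\alpha\eta$,
gives
\[
\Theta(v+\tau(\alpha\eta))=\Theta(v)+\tau((1-\alpha)\eta),
\]
and likewise for $v-1$. By \eqref{inverse}, it follows that
$f(n+\tau(\eta))=v+\tau(\alpha\eta)$. Thus $E(h)=E(h')$.

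An automaton can therefore compute $E(h)$. It stores the last $\ell$
digits, together with $\val h$ while this number is bounded, and with the
data above afterwards. The middle entry of $E(h)$ is
$f([h])-\tau(\alpha\val h)$, so $f$ is synchronized by \eqref{convert}.
\end{proof}

\section{The recurrences of Hofstadter, Gutkovskiy, and
Cloitre}\label{sec:family}

We now turn to the family \eqref{family}. In this section $d\geq2$ and
$a,k\geq1$ denote its parameters. The case $a=k=1$ gives Hofstadter's
functions, which are well understood \cite{MvR,Dilcher,Letouzey}. The
second and third rows of Table~\ref{tab1} are the cases $(d,a,k)=(2,1,2)$
and $(2,2,1)$. Put $b=k/a$, and let $\gamma>k$ be the positive root of
\[
\chi(x)=x^d-kx^{d-1}-b .
\]
It is a simple root. The equation $1=k/x+b/x^d$ shows that all other roots
have smaller modulus.

\begin{lemma}\label{slope}
The sequence $g$ is slow, and $g(n)/n\to\alpha=k/\gamma$. If all other
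roots of $\chi$ lie in the open unit disc, then $g(n)=\alpha n+O(1)$.
\end{lemma}

\begin{proof}
By induction, $0\leq g(n)\leq n$ and $g$ is slow, since compositions of
slow functions are slow. Put $n_j=p^j(n)$. The recurrence gives
\begin{equation}\label{linear}
|n_j-kn_{j+1}-bn_{j+d}|\leq C
\end{equation}
for a constant $C$. Let $C'=C/(k+b-1)$. The sequence $n_j$ is
nonincreasing, and its final value is at most $C'$. Let $N$ be the first
index with $n_N<C'+1$. The numbers $n'_j=n_j-C'$ satisfy
$n'_j\geq kn'_{j+1}+bn'_{j+d}$, and they are at least $1$ for $j<N$. By
downward induction, $n'_j\geq\gamma^{N-d-j}$ for $j<N$. So
$\gamma^N=O(n)$.

Now put $e_j=n_j-\gamma n_{j+1}$, which is bounded for $j\geq N$. By
\eqref{linear}, the sequence $e_j$, read in order of decreasing $j$,
satisfies the linear recurrence with characteristic polynomial
$\chi(x)/(x-\gamma)$, up to a bounded error. Hence
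$e_0=O(1+\kappa+\cdots+\kappa^N)$ for every $\kappa$ that exceeds the
moduli of the other roots. We can always take $1<\kappa<\gamma$, and under
the extra hypothesis we can take $\kappa<1$. Since $g(n)=kp(n)+O(1)$, both
assertions follow.
\end{proof}

\begin{theorem}\label{classification}
The solution $g$ of \eqref{family} is $\beta$-synchronized for some Pisot
number $\beta$ if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $a\geq2$ and $a$ divides $k$;
\item[(ii)] $a=1$, and either $d\leq3$ or $(d,k)=(4,1)$;
\item[(iii)] $d=2$ and $k$ divides $a$.
\end{itemize}
In cases (i) and (ii) one can take $\beta=\gamma$. In case (iii) one can
take a quadratic unit.
\end{theorem}

\begin{proof}
The recurrence has the form \eqref{slow}, with
$\Theta(v)=\fl{g(p^{d-2}(\fl{v/k}))/a}$. Here $A(v)=v+\Theta(v-1)$ holds
for all $v\geq1$. The scales are $\gamma^{-1},\ldots,\gamma^{-(d-1)}$. With
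$K=ak^{d-1}$ we have
\begin{equation}\label{alpha}
\alpha^d=K(1-\alpha).
\end{equation}
So $\alpha$ is an algebraic integer in $(0,1)$. It is therefore irrational,
and the first differences of $g$ are not eventually periodic.

\medskip\noindent\emph{Sufficiency of (i) and (ii).}
Here $\chi$ has integer coefficients. By Lemma~\ref{slope} and
Theorem~\ref{converse}, it suffices to show that its other roots lie in the
open unit disc. In case (i) we have $b\leq k-1$. For $0\leq t\leq b$, a
root of $x^{d-1}(x-k)-t$ on the unit circle would satisfy
$|x-k|\leq k-1$. This forces $x=1$, which is not a root. So the number of
roots in the disc is $d-1$ for $t=b$, as it is for $t=0$. In case (ii) with
$d=2$, the other root is $-k/\gamma$. If $d=3$, there are no negative
roots, so the other roots are complex conjugates with product
$k/\gamma<1$. Finally, $x^4-x^3-1$ is the minimal polynomial of the second
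smallest Pisot number.

\medskip\noindent\emph{Sufficiency of (iii).}
Put $s=a/k$ and $\theta=a/\alpha$, so that $\theta=a+s/\theta$. For
$m\geq1$ we have
\[
A(am)=am+\fl{g(sm-1)/a}=am+\#\{m'\geq1:A(am')<sm\}.
\]
Only indices $m'<m$ contribute. The sequence $\fl{\theta m}$ satisfies the
same recursion, because $\fl{\theta m}=am+\fl{sm/\theta}$. So
$A(am)=\fl{\theta m}$, and hence
\[
\Theta(v)=\#\{m\geq1:A(am)\leq\fl{v/k}\}
=\bigl\lfloor(\fl{v/k}+1)/\theta\bigr\rfloor .
\]
The Beatty sequence of a positive quadratic irrational is synchronized in
an Ostrowski system of the same field \cite[Theorem~9]{SSZ}. By
\eqref{inverse}, the sequence $g$ is first-order definable from such a
Beatty sequence and addition. So it is synchronized too.

\medskip\noindent\emph{Necessity.}
Suppose that $g$ is $\beta$-synchronized, and apply Theorem~\ref{main}.
Every product of scales is a negative power of $\gamma$.

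In case (b) of that theorem, $\beta$ is a quadratic unit, since $\alpha$ is
irrational. So $1/\gamma$ is an algebraic integer, and
$a/k=a\gamma^{-1}+\gamma^{-d}$ is an integer. The conjugate $\alpha'$ of
$\alpha$ is negative, because $x^d=K(1-x)$ has only one positive solution.
The number $1-\alpha$ is a root of $(1-x)^d-Kx$, so it is a unit. Hence
$(1-\alpha)(1-\alpha')=1$, which gives $\alpha^2=K'(1-\alpha)$ with
$K'=-\alpha\alpha'\in\Z$. By \eqref{alpha}, the algebraic integer
$\alpha^{d-2}$ is rational. This forces $d=2$, and (iii) holds.

In case (a), the number $\gamma$ is an algebraic integer. Then so is
$b=\gamma^d-k\gamma^{d-1}$, and $a$ divides $k$. It remains to exclude
$a=1$ with $d\geq4$ and $(d,k)\neq(4,1)$. By Lemma~\ref{bounded}, it
suffices to show that $g(n)-\alpha n$ is then unbounded. For $k=1$ this is
known: the discrepancy of Hofstadter's function of depth $d$ is finite if
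and only if $d\leq4$ \cite{Dilcher,Letouzey}.

So let $a=1$, $k\geq2$, and $d\geq4$. Define $y_0=1$ and
$y_{j+1}=A(ky_j)$. Then $g(y_{j+1}-1)=ky_j-1$ and $p(y_{j+1}-1)=y_j-1$. The
formula for $A$ gives $y_j=ky_{j-1}$ for $1\leq j<d$, and
$y_j=ky_{j-1}+ky_{j-d}-1$ for $j\geq d$. Therefore
\[
\sum_{j\geq0}y_jz^j=\frac{1-z-z^d}{(1-z)(1-kz-kz^d)} .
\]
The numerator has no zero in common with $1-kz-kz^d$. If $g(n)-\alpha n$
were bounded, then $y_{j+1}-\gamma y_j$ would be bounded. So $\gamma$ would
be the only root of $\chi$ outside the closed unit disc.

We show that there is another one. Consider the closed curve
$\Gamma(t)=x^{d-1}(x-k)$, where $x=e^{it}$. The derivative of its argument
is at least $d-1-1/(k-1)>0$. So it crosses the positive real axis exactly
$d-1$ times, always in the same direction. For $|t|\leq\pi$ we have
$|\Gamma(t)|\leq k$ exactly when $|t|\leq t_0=\arccos(1/(2k))$, with
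equality only at $\pm t_0$. The curve does not pass through $k$, since
otherwise $2\cos t_0=1/k$ would be an algebraic integer. At $t_0$ we have
$x-k=kx^2$. So on $[0,t_0]$ the argument of $\Gamma$ increases from $\pi$
to
\[
(d+1)t_0\geq5\arccos(1/4)>2\pi .
\]
Thus at least one crossing lies to the left of $k$, and $\Gamma$ winds
around $k$ at most $d-2$ times. By the argument principle, $\chi$ has at
least two roots outside the closed unit disc.
\end{proof}

\begin{remark}
For $d=2$ the other root of $\chi$ is $-b/\gamma$, so $g(n)-\alpha n$ is
bounded for all $a$ and $k$. Yet the solution of
\[
g(n)=n-\bigl\lfloor g(\fl{g(n-1)/k})/a\bigr\rfloor,\qquad g(0)=0,
\]
is synchronized in a Pisot base only when one of $a$ and $k$ divides the
other. In the opposite direction, for $(d,a,k)=(5,1,1)$ the root $\gamma$
is the Pisot number $\rho$ of Table~\ref{tab1}, and $g$ is not
synchronized. So the condition in Theorem~\ref{main} is not sufficient by
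itself.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} J.-P. Allouche and J. Shallit, A variant of Hofstadter's
sequence and finite automata, \emph{J. Aust. Math. Soc.} {\bf 93} (2012),
1--8.

\bibitem{BK} M. Barge and J. Kwapisz, Geometric theory of unimodular Pisot
substitutions, \emph{Amer. J. Math.} {\bf 128} (2006), 1219--1282.

\bibitem{Bowen} R. Bowen, Markov partitions are not smooth, \emph{Proc.
Amer. Math. Soc.} {\bf 71} (1978), 130--132.

\bibitem{BH} V. Bruy\`ere and G. Hansel, Bertrand numeration systems and
recognizability, \emph{Theoret. Comput. Sci.} {\bf 181} (1997), 17--43.

\bibitem{CR} M. Celaya and F. Ruskey, Morphic words and nested recurrence
relations, arXiv:1307.0153, 2013.

\bibitem{CLR} \'E. Charlier, J. Leroy, and M. Rigo, An analogue of Cobham's
theorem for graph directed iterated function systems, \emph{Adv. Math.}
{\bf 280} (2015), 86--120.

\bibitem{CMZ} B. Cloitre, H. Ma, and W. Zhang, A Padovan-automatic
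description of a nested recurrence, arXiv:2609.33421, 2026.

\bibitem{Cobham} A. Cobham, On the base-dependence of sets of numbers
recognizable by finite automata, \emph{Math. Systems Theory} {\bf 3}
(1969), 186--192.

\bibitem{Dekking} F. M. Dekking, On Hofstadter's G-sequence, \emph{J.
Integer Sequences} {\bf 26} (2023), Article 23.9.2.

\bibitem{Dilcher} K. Dilcher, On a class of iterative recurrence relations,
in \emph{Applications of Fibonacci Numbers}, Vol.~5, Kluwer, 1993,
pp.~143--158.

\bibitem{Durand} F. Durand, Cobham's theorem for substitutions, \emph{J.
Eur. Math. Soc.} {\bf 13} (2011), 1799--1814.

\bibitem{FW} D.-J. Feng and Y. Wang, On the structures of generating
iterated function systems of Cantor sets, \emph{Adv. Math.} {\bf 222}
(2009), 1964--1981.

\bibitem{FS} C. Frougny and B. Solomyak, On representation of integers in
linear numeration systems, in \emph{Ergodic Theory of $\Z^d$ Actions},
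London Math. Soc. Lecture Note Ser. 228, 1996, pp.~345--368.

\bibitem{Hofstadter} D. R. Hofstadter, \emph{G\"odel, Escher, Bach: An
Eternal Golden Braid}, Basic Books, 1979.

\bibitem{Krebs} T. J. P. Krebs, A more reasonable proof of Cobham's
theorem, \emph{Internat. J. Found. Comput. Sci.} {\bf 32} (2021),
203--207.

\bibitem{Letouzey} P. Letouzey, Generalized Hofstadter functions $G$, $H$
and beyond: numeration systems and discrepancy, arXiv:2502.12615, 2025.

\bibitem{MvR} D. S. Meek and G. H. J. van Rees, The solution of an iterated
recurrence, \emph{Fibonacci Quart.} {\bf 22} (1984), 101--104.

\bibitem{OEIS} OEIS Foundation Inc., \emph{The On-Line Encyclopedia of
Integer Sequences}, \url{https://oeis.org}.

\bibitem{Meta} \emph{Reduction and complexity of meta-automatic and
meta-regular sequences}, preprint, arXiv:2612.17056, 2026.

\bibitem{SSZ} L. Schaeffer, J. Shallit, and S. Zorcic, Beatty sequences for
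a quadratic irrational: decidability and applications, arXiv:2402.08331,
version of April 2026.

\bibitem{Shallit:2022} J. Shallit, \emph{The Logical Approach to Automatic
Sequences: Exploring Combinatorics on Words with Walnut}, Cambridge
University Press, 2022.

\bibitem{Shallit:2023} J. Shallit, Proof of Irvine's conjecture via
mechanized guessing, arXiv:2310.14252, 2023.

\end{thebibliography}

\end{document}
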